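\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref,enumitem,bm}
\usepackage[margin=27mm]{geometry}

\newcommand{\vp}{\varphi}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\pdnu}{\pd_{\bm n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bT}{\bm{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dx}{\,dx}

\theoremstyle{plain}
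\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{The volume response to therapy determines the domain and the tumour
in a phase field model with mechanical effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an inverse problem for a tumour model of Cahn--Hilliard type with
linear elasticity, a nutrient and two spatially constant drugs, in two or three
dimensions. Only the total tumour volume is observed, and the domain is unknown.
We prove that the volume curve under a single drug schedule determines, up to a
Euclidean isometry, the domain, the initial tumour and nutrient, and their
evolution under every other therapy. It also determines the chemotaxis, apoptosis
and nutrient parameters. The schedule may be any member of an explicit residual
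set of admissible controls, which does not depend on the unknown data and whose
members oscillate in every time interval. We assume analytic nonlinearities, known
non-degenerate drug response functions, positive chemotaxis and consumption, a
parabolic nutrient equation with constant Robin data, a smooth boundary whose
clamped and loaded parts do not meet, and a mild condition on the initial tumour.
As a consequence, for constant targets and a known proliferation law, the same
curve determines the sparse optimal therapies for a cost functional involving the
stress.
\end{abstract}

\section{Introduction}
Before a spatial tumour model can be used to plan a treatment, it has to be
supplied with the shape of the host organ, the position and shape of the tumour,
the distribution of nutrient, and a list of rates. Part of this information comes
from imaging, and part of it is hard to measure at all. What is easiest to follow
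during a treatment is one number, the tumour burden. It is therefore natural to ask
how much of a spatial model is fixed by the way in which this number reacts to
drugs.

We study this question for the model of Garcke, Lam and Signori \cite{GLS1,GLS2}.
In a bounded domain $\Omega\subset\R^d$, $d\in\{2,3\}$, with boundary
$\Gamma=\Gamma_D\cup\Gamma_N$, it reads
\begin{subequations}\label{state}
\begin{alignat}{2}
\vp_t&=\Delta\mu+\lambda_p\si f(\vp)g(\bT)-(\lambda_a+m(t))k(\vp)
 &\quad&\text{in }\Omega,\\
\mu&=-\Delta\vp+\Psi'(\vp)-\chi\si-\bT:\E^* &&\text{in }\Omega,\\
\beta\si_t&=\Delta\si-h(\vp)(\lambda_c\si-s(t))+B(\si_c-\si)&&\text{in }\Omega,\\
\bm0&=\dv\bT,\qquad \bT=\mathcal C(\E(\bm u)-\bar\E-\vp\E^*)
 &&\text{in }\Omega,\label{s:el}\\
0&=\pdnu\vp=\pdnu\mu=\pdnu\si+\kappa(\si-\si_B)&&\text{on }\Gamma,\\
\bm u&=\bm0\ \text{ on }\Gamma_D,\qquad \bT\bm n=\bm g\ \text{ on }\Gamma_N,
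 \label{s:bc}\\
\vp(0)&=\vp_0,\qquad\si(0)=\si_0&&\text{in }\Omega.
\end{alignat}
\end{subequations}
Healthy tissue corresponds to $\vp=-1$ and tumour tissue to $\vp=1$. The other
unknowns are the chemical potential $\mu$, the nutrient $\si$, and the displacement
$\bm u$ with symmetric gradient $\E(\bm u)$ and stress $\bT$. The function $\Psi$
is a double-well potential, $\chi$ measures chemotaxis, and $\lambda_p$,
$\lambda_a$, $\lambda_c$, $B$ are the rates of proliferation, apoptosis,
consumption and capillary supply. Stress inhibits growth through $g$, the example
in \cite{GLS2} being
\begin{equation}\label{eg:g}
g(\bT)=(1+|\bT|^2)^{-1/2}.
\end{equation}
The therapy $w=(m,s)$ consists of a cytotoxic and an antiangiogenic drug. Both
depend on time only, so they cannot be aimed at any part of $\Omega$.

In \cite{GLS2} optimal therapies are shown to exist and their sparsity is
characterised. When the boundary supply $\si_B$ is kept fixed, the cost functional
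used there is, up to a constant,
\begin{equation}\label{opt}
\begin{aligned}
\mathcal J(w)&=\frac{\alpha_\Omega}2\|\vp(T)-\vp_\Omega\|_{L^2(\Omega)}^2
+\int_0^T\!\!\int_\Omega\frac{\alpha_Q}2|\vp-\vp_Q|^2
+\frac{\alpha_\E}2n(x,\vp)|\bT|^2\dx\,dt\\
&\quad+\int_0^T\frac{\gamma_2}2m^2+\frac{\gamma_3}2s^2+\gamma_4|m|+\gamma_5|s|\,dt .
\end{aligned}
\end{equation}
All the data of \eqref{state} are regarded there as given, and their estimation is
mentioned as a further problem. Here we suppose that only the drug response
functions $k$ and $h$ are known, and that we observe the tumour volume
\[
V(t)=\int_\Omega\frac{1+\vp(x,t)}2\dx,\qquad 0\le t\le T,
\]
during one course of treatment. Neither the input nor the output has any spatial
resolution. Our main result, Theorem \ref{thm:main}, states that this curve
nevertheless determines $\Omega$ up to an isometry. It also determines $\vp$ and
$\si$ at all points and times and for all therapies, together with $\beta$, $\chi$,
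$\kappa$, $B$, $\lambda_a$, $\lambda_c$ and $\si_B$. The hypotheses are
\eqref{A1}--\eqref{A5} below. In particular, the nonlinearities are analytic,
$\beta,\chi,\kappa,\lambda_c>0$, and $\Gamma$ is smooth with $\Gamma_D$ and
$\Gamma_N$ separated. The schedule has to be \emph{probing} in the sense of Section
\ref{sec:main}. Such schedules can be arbitrarily short and have arbitrarily small
total dose. There is no smallness condition on the data, and no genericity or
topological condition on the domain.

The uniqueness results for phase field tumour models that we know of use spatially
resolved data on a known domain. Earlier states are recovered from the full state
at the final time in \cite{Beretta} for an Allen--Cahn type model, and in
\cite{Agosti1,Agosti2} for Cahn--Hilliard type models. In \cite{ChenRen}
coefficients and initial data of an invasion model are recovered from observations
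of the cell density. Three constant parameters are fitted by optimal control in
\cite{KL} and by Bayesian inversion in \cite{KLLU}. The latter work includes the
case where only the volume is observed, and is the closest to our setting. The
benefit of time-varying dosing for identification from volume data is discussed in
\cite{Browning}. To our knowledge, neither a domain nor a spatial tumour profile
has been shown before to be determined by volume data.

Our result is also related to Kac's question about hearing the shape of a drum
\cite{Kac}, which has a negative answer for polygonal domains \cite{GWW}. That
nonlinearity can help in geometric inverse problems is an insight of \cite{KLU}.
Tzou \cite{Tzou} recovers a metric from nonlinear waves observed at one point,
using all small sources in an open space-time set. In \cite{Drum} a domain is
recovered from its spectrum and the interaction coefficients of its modes. In our
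problem there are no localised sources, and individual modes are not observed.

For the proof we run two models with the same volume curve side by side, and study
the analytic closure of the set of reachable pairs of states. This viewpoint, and
the idea that one universal input can replace all inputs, come from Sussmann's
finite-dimensional theory \cite{Sus1,Sus2}. The use of large controls over short
times is familiar from geometric control, see, e.g., \cite{AS}. The main work lies
in passing from the volume response to the geometry. Drug boluses write functions
of $\vp$ into the nutrient, and chemotaxis copies the Laplacian of the nutrient
back into $\vp$. By storing several functions at different amplitudes in the
nutrient, we build from these operations a $\si$-algebra which is shared by the two
domains and is invariant under the Robin Laplacian. We then show that for $d\le3$
it forces the domains to be congruent. This last step is related to Arendt's
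theorem on order isomorphisms intertwining heat semigroups \cite{Arendt} and to the
Laplacian algebras of \cite{MR}. Unlike in \cite{Arendt}, we have no isomorphism of
the full $L^2$-spaces, since our $\si$-algebra need not separate points.

Section \ref{sec:pre} contains the assumptions and the properties of the state
system, and Section \ref{sec:main} the main theorem. The domain is recovered in
Section \ref{sec:dom}, and the parameters and the response to other therapies in
Section \ref{sec:par}. Section \ref{sec:cons} returns to the optimal control
problem.

\section{Mathematical setting and preliminary results}\label{sec:pre}
\subsection{Notation and useful preliminaries}
We write $L^p$ and $H^j$ for the spaces over $\Omega$, $\|\cdot\|$ for the
$L^2$-norm, and $H^2_{\bm n}=\{v\in H^2:\pdnu v=0\}$. A map between real Banach
spaces is \emph{analytic} if near each point it has a bounded holomorphic extension
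to the complexifications. As $d\le3$, the space $H^2\subset C(\overline\Omega)$ is
a Banach algebra and $H^2\cdot H^1\subset H^1$. Composition with a real analytic
function is analytic on $H^2$ and on $H^2_{\bm n}$, and is Lipschitz on bounded
sets. We use the following classical facts.
\begin{enumerate}[label=$(\mathrm{P\arabic*})$,ref=$\mathrm{P\arabic*}$]
\item\label{P1} Let $v\in C([0,1];L^2)$ with $v(0)=0$ solve $v_t=\Delta v$ or
$v_t=-\Delta^2v$ in distributions. Then $v(x,t)$ and $\nabla v(x,t)$ are $o(t)$ as
$t\to0$, for each $x\in\Omega$. Indeed, the extension of $v$ by zero to $t<0$ is a
solution, and both operators are hypoelliptic.
\item\label{P2} If a positive measure $\nu$ on $[0,\infty)$ satisfies
$\int e^{\eps x}d\nu<\infty$ for some $\eps>0$, then the polynomials are dense in
$L^2(\nu)$.
\item\label{P3} A connected surface in $\R^3$ with constant principal curvatures is
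part of a plane, a sphere or a circular cylinder, see \cite[Ch.~3]{CR}.
\item\label{P4} A closed subgroup $K$ of a compact Lie group has a neighbourhood
such that every closed subgroup contained in it is conjugate to a subgroup of $K$
\cite{MZ}.
\end{enumerate}
For $\Theta:\R\to\R$, let $\cV(\Theta)$ be the linear span of the functions
$x\mapsto\Theta(\theta x)$, $\theta>0$.

\begin{lem}\label{lem:dense}
If $\Theta$ is bounded, real analytic and not even, then every odd continuous
function is a locally uniform limit of elements of $\cV(\Theta)$.
\end{lem}
\begin{proof}
Let $\nu$ be a signed measure on $[-M,M]$ that annihilates $\cV(\Theta)$. By
analyticity, $\int\Theta(\theta x)\,d\nu=0$ for all real $\theta$. Let
$\Theta_o\not\equiv0$ be the odd part of $\Theta$, and put
$\tilde\nu(A)=\nu(A)-\nu(-A)$ for $A\subset(0,M]$. Then
$\int\Theta_o(\theta x)\,d\tilde\nu=0$ for $\theta>0$. Since
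$|\Theta_o(x)|\le C\min(|x|,1)$, Fubini's theorem gives
\[
\int_0^\infty\theta^{-\zeta-1}\Theta_o(\theta)\,d\theta\
\int_{(0,M]}x^\zeta\,d\tilde\nu=0\qquad\text{for }0<\operatorname{Re}\zeta<1 .
\]
The Mellin transform is injective, so the first factor is not identically zero.
Hence the second vanishes for $\operatorname{Re}\zeta>0$, and $\tilde\nu=0$. Thus
$\nu$ annihilates all odd continuous functions, and the Hahn--Banach theorem
applies.
\end{proof}

\subsection{Assumptions}
The functions $k$ and $h$ are fixed throughout and satisfy:
\begin{enumerate}[label=$(\mathrm{A\arabic*})$,ref=$\mathrm{A\arabic*}$]
\item\label{A1} $k$ and $h$ are bounded and real analytic on $\R$, the only zero of
$k$ is $-1$, $k'(-1)>0$ and $h(-1)\ge0$. With
\[
Y(r):=(1+r)\exp\int_{-1}^r\Big(\frac{k'(-1)}{k(\xi)}-\frac1{1+\xi}\Big)d\xi,
\]
the function $\tilde h:=h\circ Y^{-1}$ is not even.
\end{enumerate}
Note that $kY'=k'(-1)Y$ and $Y'(-1)=1$. As $k$ is bounded, $Y$ is an increasing
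analytic diffeomorphism of $\R$. The last condition in \eqref{A1} holds if
$h'(-1)\ne0$, or if $h$ has different limits at $\pm\infty$. In particular
$\tilde k:=k\circ Y^{-1}$ is not even. An example is $k(r)=\tanh(1+r)/\tanh2$,
where $Y(r)=\sinh(1+r)$, with $h=k$ or $h(r)=\frac12(1+\tanh ar)$, $a>0$.

By a \emph{data set} we mean a choice of all the remaining quantities in
\eqref{state} such that:
\begin{enumerate}[label=$(\mathrm{A\arabic*})$,ref=$\mathrm{A\arabic*}$,start=2]
\item\label{A2} $\Omega$ is bounded and connected with $C^\infty$ boundary,
$\Gamma_D\neq\emptyset$ is a union of components of $\Gamma$, and
$\Gamma_N=\Gamma\setminus\Gamma_D$ may be empty. The load $\bm g$ is smooth,
$\bar\E$ and $\E^*$ are constant symmetric matrices, and $\mathcal C$ is a constant
positive definite elasticity tensor with the usual symmetries.
\item\label{A3} $\beta,\chi,\kappa,\lambda_c$ are positive constants, and
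$B,\lambda_a,\lambda_p,\si_c,\si_B$ are non-negative constants.
\item\label{A4} $\Psi$, $f$, $g$ are real analytic, $f$ and $g$ are bounded,
$f(-1)=0$, $\Psi\ge0$, $|\Psi'|\le C(1+\Psi)$ and $|\Psi''(r)|\le C(1+r^2)$.
\item\label{A5} $\vp_0\in H^2_{\bm n}$, $\si_0\in H^1\cap L^\infty$, and
$\max Y(\vp_0)+\min Y(\vp_0)\neq0$.
\end{enumerate}
The quartic potential and \eqref{eg:g} are admissible. The last condition in
\eqref{A5} is open and dense. It holds whenever $\vp_0\ge-1$ and
$\vp_0\not\equiv-1$.

\subsection{The state system as an analytic flow}
By \eqref{A2} and elliptic regularity, \eqref{s:el} and \eqref{s:bc} define an
affine map $\vp\mapsto\bT[\vp]$ which is continuous from $H^j$ to $H^j$ for every
$j\ge0$. Let $N$ be the negative Neumann Laplacian, regarded also as a map
$H^1\to(H^1)'$, and let $\Delta_\kappa$ be the Laplacian with the condition
$\pdnu v+\kappa v=0$. We set
\[
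B'=B+\lambda_ch(-1),\qquad \hat h=h-h(-1),\qquad
L=\frac{B'-\Delta_\kappa}{\beta},\qquad D=-\frac\chi\beta\Delta_\kappa .
\]
The operators $L$ and $D$ are self-adjoint and strictly positive, have compact
resolvents, and commute. Let $\si_*\in C^\infty(\overline\Omega)$ solve
\begin{equation}\label{sistar}
-\Delta\si_*+B'\si_*=B\si_c\ \text{ in }\Omega,\qquad
\pdnu\si_*+\kappa(\si_*-\si_B)=0\ \text{ on }\Gamma .
\end{equation}
We use the variables
\[
\rho=\beta(\si-\si_*),\qquad y=Y(\vp),\qquad
z=(\vp,\rho)\in\cX:=H^2_{\bm n}\times H^1,
\]
with the norms $\|(1+N)\vp\|$ and $\|L^{1/2}\rho\|$ on the two factors. Then
\eqref{state} becomes
\begin{equation}\label{abs}
z_t+\sA z=\sF(z)+\sG_{w(t)}(z),
\end{equation}
where $\sA=\operatorname{diag}(N^2,L)$, $\sG_{(m,s)}(z)=(-mk(\vp),sh(\vp))$ and
\begin{gather*}
\sF(z)=\big(-Nq+\si P-\lambda_ak(\vp),\ -\lambda_c\hat h(\vp)\si\big),\\
q=\Psi'(\vp)-\chi\si-\bT[\vp]:\E^*,\qquad P=\lambda_pf(\vp)g(\bT[\vp]).
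\end{gather*}
The maps $\sF:\cX\to\cX_0:=(H^1)'\times H^1$ and $\sG_c:\cX\to\cX$, $c\in\R^2$, are
analytic and Lipschitz on bounded sets. By the spectral theorem, $e^{-\tau\sA}$ is
a strongly continuous family of contractions of $\cX$ for $|\arg\tau|\le\pi/4$, and
\begin{equation}\label{smooth}
\|e^{-\tau\sA}\|_{\cX_0\to\cX}\le C(1+|\tau|^{-3/4}).
\end{equation}
Solutions are understood in the mild sense. We write $S^c_tz$ for the solution with
initial value $z$ and constant control $c\in\R^2$, whose components may have either
sign.

\begin{lem}\label{lem:flow}
Under \eqref{A1}--\eqref{A4} the following statements hold.
\begin{enumerate}[label=\rm(\alph*)]
\item For $t_1>0$, $z(0)\in\cX$ and $w\in L^\infty(0,t_1)^2$, equation \eqref{abs}
has a unique solution in $C([0,t_1];\cX)$. On bounded subsets of
$\cX\times L^\infty$ it is bounded and Lipschitz with respect to
$(z(0),w)\in\cX\times L^1$. For fixed $z(0)$ it is sequentially continuous with
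respect to weak* convergence of $w$. Moreover, $\rho$ is continuous in $\dom L$ for
$t>0$, and for $t\geq0$ if $\rho(0)\in\dom L$.
\item The map $(t,c,z)\mapsto S_t^cz$ is analytic on
$(0,\infty)\times\R^2\times\cX$. Given $z_*$, $c$ and a small $r>0$, there is
$\tau_0>0$ such that $S^c_\tau z$ extends holomorphically to $\|z-z_*\|_\cX<r/4$
and $\tau\in\Sigma:=\{0<|\tau|<\tau_0,\ |\arg\tau|<\pi/4\}$, with values within
distance $r$ of $z_*$.
\item As $\tau\to0$, $S_\tau^{c/\tau}z$ converges in $\cX$ to the image of $z$
under the time-one flow of $\sG_c$.
\end{enumerate}
\end{lem}
\begin{proof}
The arguments are those of the semilinear theory in \cite[Ch.~3]{Henry}.

(a) Local existence and uniqueness follow from \eqref{smooth}, so we need a priori
bounds. The source in the equation for $\rho$ is bounded in $L^2$ by
$C(1+\|\rho\|)$. Hence $\si$ is bounded in $H^1$. Consequently
$U=\si P-(\lambda_a+m)k(\vp)$ is bounded in $L^2$, and the mean of $\vp$ is
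bounded. By maximal regularity, $\vp_t$ is square integrable in time with values in
$(H^1)'$, and $\mu_0=N\vp+\Psi'(\vp)$ with values in $H^1$. For
$E=\int_\Omega\frac12|\nabla\vp|^2+\Psi(\vp)\dx$, testing with $\mu_0$ gives
\[
E'+\|\nabla\mu_0\|^2=\big(\nabla(\chi\si+\bT:\E^*),\nabla\mu_0\big)+(U,\mu_0)
\le\tfrac12\|\nabla\mu_0\|^2+C(1+E),
\]
where the mean of $\mu_0$ is estimated by $|\Psi'|\le C(1+\Psi)$. Thus $\vp$ is
bounded in $H^1$, and
$\|\Psi''(\vp)\nabla\vp\|\le C(1+\|\vp\|_{L^6}^2)\|\nabla\vp\|_{L^6}
\le C\|\vp\|_{H^2}$. Therefore $\|\sF(z)\|_{\cX_0}\le C(1+\|z\|_\cX)$ along the
solution. The singular Gronwall lemma gives the bound in $\cX$, and then the
Lipschitz estimate.

If $w_n\to w$ weakly*, then
$\int_0^te^{-(t-r)\sA}\sG_{w_n(r)-w(r)}(z(r))\,dr\to0$ uniformly in $t$, since
$e^{-(t-r)\sA}\sG_c(z(r))$ is uniformly continuous in $(t,r)$. The same lemma gives
convergence of the solutions. The last assertion holds because the source for
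$\rho$ is bounded in $\dom L^{1/2}$.

(b) For small $\tau_0$ and $\tau\in\Sigma$, the equation
\begin{equation}\label{resc}
\zeta(\vartheta)=e^{-\vartheta\tau\sA}z+\tau\int_0^\vartheta
e^{-(\vartheta-\vartheta')\tau\sA}(\sF+\sG_c)(\zeta(\vartheta'))\,d\vartheta',
\qquad0\le\vartheta\le1,
\end{equation}
is solved by contraction among the continuous curves in the complex ball of radius
$r$ about $z_*$. This is locally uniform in $c\in\mathbb C^2$. The iterates, and
hence $S^c_\tau z=\zeta(1)$, are holomorphic in $(\tau,c,z)$. A compact piece of a
real trajectory is covered by finitely many balls $\{\|z-z_*\|_\cX<r/4\}$. So
$S^c_t=(S^c_{t/n})^n$, with $n$ large, is analytic for every $t>0$.

(c) Use \eqref{resc} with $c/\tau$ in place of $c$. While $\zeta$ stays within
distance one of the integral curve of $\sG_c$, the term with $\sF$ is
$O(\tau^{1/4})$. Moreover $e^{-\tau\sA}\to I$ uniformly on compact sets, so
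Gronwall's lemma gives the claim.
\end{proof}

\section{The identification problem}\label{sec:main}
Fix $T>0$ and a maximal dose rate $\overline w>0$, and let
\[
\Uad=\{(m,s)\in L^\infty(0,T)^2:\ 0\le m,s\le\overline w\},\qquad
\Lambda=\{(0,0),(\overline w,0),(0,\overline w)\}.
\]
We call $w\in\Uad$ \emph{probing} if, for each $c\in\Lambda$, each open interval
$I\subset(0,T)$ contains an interval $J$ of positive length with
\begin{equation}\label{probe}
\int_J|w-c|\,dt<\exp(-|J|^{-5}).
\end{equation}
For fixed $c$ and $I$ this condition is open in $L^1$. It is also dense, since we
may set $w=c$ on a very short interval. It suffices to consider $I$ with rational
endpoints. By Baire's theorem, the probing schedules form a dense $G_\delta$ subset
of $\Uad$ in the $L^1$-metric. The same holds within the closed set of
$\Lambda$-valued schedules, in which each drug is either off or fully on and the
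two are never given together.

\begin{thm}\label{thm:main}
Let $d\in\{2,3\}$, let $k,h$ satisfy \eqref{A1}, and consider two data sets,
indexed by $j=1,2$, which satisfy \eqref{A2}--\eqref{A5}. Suppose that $V_1=V_2$ on
$[0,T]$ for one probing schedule. Then there is an isometry $R$ of $\R^d$ with
$R\Omega_1=\Omega_2$ such that:
\begin{enumerate}[label=\rm(\roman*)]
\item For every locally bounded therapy $w$ on $[0,\infty)$ and all $t\ge0$,
\[
\vp_1=\vp_2\circ R,\qquad\si_1=\si_2\circ R,\qquad P_1=P_2\circ R,
\]
where $P=\lambda_pf(\vp)g(\bT)$. In particular, $\vp_{0,1}=\vp_{0,2}\circ R$ and
$\si_{0,1}=\si_{0,2}\circ R$.
\item The constants $\beta$, $\chi$, $\kappa$, $B$, $\lambda_a$, $\lambda_c$,
$\si_B$ and $B\si_c$ are the same for both data sets.
\item If in addition $\lambda_{p,1}f_1=\lambda_{p,2}f_2\not\equiv0$ and $g_1=g_2$
is given by \eqref{eg:g}, then also $|\bT_1|=|\bT_2|\circ R$ for all such $w$ and
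$t$.
\end{enumerate}
\end{thm}

By Lemma \ref{lem:flow}(a), the hypothesis holds in particular if $V_1=V_2$ for all
$\Lambda$-valued schedules with finitely many switches.

\begin{remark}
Some therapy is needed, since $V$ is constant if $w=0$ and
$\lambda_p=\lambda_a=0$. The conditions $\kappa>0$ and $\chi>0$ cannot simply be
omitted. Take $\bar\E=\E^*=0$, $\bm g=\bm0$ and constant initial data. If
$\kappa=0$, or if $\chi=\lambda_p=0$, then $\vp$ stays spatially constant and $V$
depends on $\Omega$ only through $|\Omega|$. A tumour must be present as well. If
$\E^*=0$, $h(-1)=0$, $\vp_0=-1$ and $\si_0=\si_c=\si_B$, then $V=0$ for all
therapies and all domains.
\end{remark}

\begin{remark}
The theorem does not assert that the elastic data are determined individually. For
instance, if $\bar\E=\E^*=0$ and $g$ is even, the loads $\bm g$ and $-\bm g$ give
the same response. It is a uniqueness statement, and we prove no rate of stability.
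\end{remark}

\section{Recovery of the domain}\label{sec:dom}
In this section and the next, the hypotheses of Theorem \ref{thm:main} are in
force. We regard the two models as one system \eqref{abs} on the disjoint union
$\Omega=\Omega_1\sqcup\Omega_2$, driven by a common control, with initial state
$z_0$. Spaces and operators now refer to this union, and $v_j$ is the restriction
of $v$ to $\Omega_j$. We set
\[
[v]=\int_{\Omega_1}v\dx-\int_{\Omega_2}v\dx .
\]
Let $\psi_j$ be a principal eigenfunction of $D$ on $\Omega_j$. Its eigenvalue is
simple, and we take $\psi_j>0$ on $\overline\Omega_j$. By \eqref{A5}, one of the
two extreme values of $y_0=Y(\vp_0)$ on $\Omega_j$ dominates in high odd powers. So
we can fix an odd integer $n_0$ such that $z_0$ satisfies
\begin{equation}\label{reg}
\rho\in L^\infty,\qquad\int_{\Omega_j}y^{n_0}\psi_j\dx\ne0\quad\text{for }j=1,2 .
\end{equation}
Define the set of reachable states
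\[
\cR=\{S^{c_n}_{\tau_n}\cdots S^{c_1}_{\tau_1}z_0:\
n\ge1,\ \tau_i>0,\ c_i\in\R^2\}.
\]
Let $\cM$ be its closure in $\cX$. Let $\cZ\supset\cM$ be the common zero set of
all analytic functions $\cX\to\R$ that vanish on $\cR$. Both sets are closed,
contain $z_0$, and are invariant under every $S^c_\tau$ by Lemma
\ref{lem:flow}(b). The set $\cZ$ has the \emph{continuation property}: if an
analytic map on a connected open subset of $\R^n$ sends a non-empty open set into
$\cZ$, then all its values lie in $\cZ$.

\begin{thm}\label{thm:dom}
We have $\chi_1/\beta_1=\chi_2/\beta_2$ and $\kappa_1=\kappa_2$. For each $z\in\cZ$
satisfying \eqref{reg} there is an isometry $R$ with $R\Omega_1=\Omega_2$ and
$z_1=z_2\circ R$.
\end{thm}

This is the combination of Lemmas \ref{lem:sigma} and \ref{lem:rigid}, which we
reach in four steps.

\subsection{From one schedule to all schedules}
\begin{lem}\label{lem:all}
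We have $[1+\vp]=0$ on $\cZ$.
\end{lem}
\begin{proof}
Let $z(t)$, $0\le t\le T$, be the trajectory under the probing schedule. Let
$\ell:\cX\to\R$ be analytic and vanish on it. We claim that $\ell\circ S^c_\tau$
also vanishes on it, for all $c\in\Lambda$ and $\tau>0$.

Fix $t_*\in[0,T]$, and choose intervals $(a_n,a_n+\eps_n)$ satisfying \eqref{probe}
with $a_n\to t_*$ and $\eps_n\to0$. By Lemma \ref{lem:flow}(b), for large $n$ the
functions $\ell_n(\tau)=\ell(S^c_\tau z(a_n))$ are holomorphic and uniformly
bounded on a fixed sector $\Sigma$. By Lemma \ref{lem:flow}(a),
\[
|\ell_n(\tau)|=|\ell(S^c_\tau z(a_n))-\ell(z(a_n+\tau))|\le C\exp(-\eps_n^{-5})
\qquad\text{for }0<\tau<\eps_n .
\]
The map $\tau\mapsto(\tau/\tau_0)^4$ takes the upper half of $\Sigma$ onto a half
disc. Hence, seen from a fixed point $\tau$ of that upper half, the segment
$(0,\eps_n)$ has harmonic measure at least $c_\tau\eps_n^4$ with $c_\tau>0$. The
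two-constants theorem gives $|\ell_n(\tau)|\le C\exp(-c_\tau/\eps_n)$. In the
limit, $\ell(S_\tau^cz(t_*))=0$ in the upper half of $\Sigma$. By analyticity this
holds for all $\tau>0$, which proves the claim.

Apply the claim repeatedly, starting from $\ell=[1+\vp]$, and evaluate at $z_0$. We
find that $[1+\vp]=0$ along all $\Lambda$-valued step controls of any duration. By
weak* approximation the same holds for step controls with values in the triangle
spanned by $\Lambda$. By analyticity in $(c_1,\dots,c_n)$ it holds on $\cR$, and so
on $\cZ$.
\end{proof}

\subsection{Operations on the nutrient}
\begin{lem}\label{lem:ops}
Let $z=(\vp,\rho)\in\cZ$.
\begin{enumerate}[label=\rm(\alph*)]
\item For $\theta\ge0$ and $F\in\cV(\tilde h)$, the states
$(Y^{-1}(\theta y),\rho)$ and $(\vp,\rho+F(y))$ belong to $\cZ$. They belong to
$\cM$ if $z\in\cM$.
\item $[F(y)]=0$ for $F\in\cV(\tilde k)$.
\item $(-1,e^{-tL}\rho)\in\cZ$ for $t\ge0$.
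\end{enumerate}
\end{lem}
\begin{proof}
By Lemma \ref{lem:flow}(c), the flows of $\sG_{(1,0)}$ and $\sG_{(0,1)}$ preserve
$\cZ$ and $\cM$ for all real times $t$. They are $y\mapsto e^{-k'(-1)t}y$ and
$\rho\mapsto\rho+t\tilde h(y)$. Conjugating the second by the first adds
$t\tilde h(\theta y)$ to $\rho$. This proves (a), the case $\theta=0$ following by
closedness. Differentiating $[1+\vp]=0$ along the first flow gives
$[\tilde k(\theta y)]=0$, and hence (b).

For (c), let $(\vp(\tau),\rho(\tau))=S^0_\tau(-1,\bar\rho)$ with $\bar\rho$ in a
bounded subset of $H^1$ and $\tau\le1$. By \eqref{smooth},
$\|\vp(\tau)+1\|_{H^2}\le C\tau^{1/4}$. As $\hat h(-1)=0$, it follows that
\[
\|\rho(\tau)-e^{-\tau L}\bar\rho\|_{H^1}\le C\tau^{5/4}.
\]
Starting from $(-1,\rho)$, apply $S^0_{t/n}$ and then reset $\vp$ to $-1$, and do
this $n$ times. By (a) the result lies in $\cZ$. Since $e^{-\tau L}$ is a
contraction, induction shows for large $n$ that the iterates stay bounded and that
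the total error is at most $Cn(t/n)^{5/4}$. We let $n\to\infty$.
\end{proof}

The next lemma describes how chemotaxis copies the nutrient into the phase field.
Put
\[
b=-\Delta(\chi\si_*+\bT[-1]:\E^*)\in C^\infty(\overline\Omega).
\]

\begin{lem}\label{lem:read}
Let $\bar\rho\in\dom L$ and $(\vp(t),\rho(t))=S^0_t(-1,\bar\rho)$. Then
$y(t)/t\to b+D\bar\rho$ in measure as $t\to0$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:flow}(a), $q\in C([0,1];H^2)$. Thus $-Nq=\Delta q+\gamma$, where
$\langle\gamma,\zeta\rangle=-\int_\Gamma\zeta\,\pdnu q$. We write
\[
\vp(t)+1=\int_0^te^{-(t-r)N^2}\big(\Delta q+\si P-\lambda_ak(\vp)\big)(r)\,dr
+\int_0^te^{-(t-r)N^2}\gamma(r)\,dr .
\]
As $f(-1)=k(-1)=0$, the first integral divided by $t$ tends in $L^2$ to
$\Delta q(0)=b+D\bar\rho$. The second solves $v_t=-\Delta^2v$ inside $\Omega$, so
it is $o(t)$ pointwise by \eqref{P1}. Finally, $\vp(t)\to-1$ uniformly and
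$Y'(-1)=1$.
\end{proof}

We can now work with the nutrient alone. Let
\[
\cN=\{\rho\in L^2:\ (-1,e^{-tL}\rho)\in\cZ\text{ for all }t>0\}.
\]
This set is closed in $L^2$, is invariant under $e^{-tL}$, and has the continuation
property. It contains the second component of each element of $\cZ$, by Lemma
\ref{lem:ops}(c). Conversely, $(-1,\rho)\in\cZ$ for $\rho\in\cN\cap H^1$. Note that
$\cN$ is not known to be a linear space.

\begin{lem}\label{lem:N}
Let $v\in\cN$.
\begin{enumerate}[label=\rm(\alph*)]
\item $a(D)v\in\cN$ for every bounded real function $a$ on the spectrum of $D$.
\item If $v\in L^\infty$ and $F$ is odd and continuous, then $D^{-1}v+F(v)\in\cN$
and $F(v)\in\cN$.
\item $[v]=0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\bar\rho\in\cN\cap\dom L$ with $D\bar\rho\in L^\infty$. The trajectory in
Lemma \ref{lem:read} lies in $\cZ$. The spaces $\cV(\tilde h)$ and $\cV(\tilde k)$
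are dilation invariant, so Lemma \ref{lem:ops} gives $\rho(t)+F(y(t)/t)\in\cN$ for
$F\in\cV(\tilde h)$, and $[F(y(t)/t)]=0$ for $F\in\cV(\tilde k)$. These functions
$F$ are bounded, so we may let $t\to0$. Applying Lemma \ref{lem:dense} afterwards,
we obtain
\begin{equation}\label{key}
\bar\rho+F(b+D\bar\rho)\in\cN,\qquad[F(b+D\bar\rho)]=0
\qquad\text{for all odd continuous }F .
\end{equation}

(a) Take $\bar\rho=e^{-(t-r)L}v$ and $F(x)=\lambda x$, and apply $e^{-rL}$. This
gives
\[
(1+\lambda D)e^{-tL}v+\lambda e^{-rL}b\in\cN\qquad\text{for }t>r>0 .
\]
By continuation this holds for all $t,r>0$. Letting $r\to\infty$ removes the last
term. By iteration, $\pi(D)e^{-tL}v\in\cN$ whenever
$\pi(x)=\prod_{i=1}^n(1+\lambda_ix)$ with real $\lambda_i$. These products contain
an open subset of the affine space of polynomials of degree at most $n$ with
$\pi(0)=1$. So the inclusion holds for every polynomial with $\pi(0)=1$.

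The spectral measure $\nu$ of $e^{-tL}v$ with respect to $D$ has an exponential
moment and is supported away from zero. By \eqref{P2} for the measure $x^2d\nu$,
the function $(a(x)-1)/x$ is a limit of polynomials in $L^2(x^2d\nu)$. Equivalently,
$a$ is a limit in $L^2(\nu)$ of polynomials with $\pi(0)=1$. Hence
$a(D)e^{-tL}v\in\cN$, and we let $t\to0$.

(b) By (a), $\cN$ is invariant under multiplication by real numbers. Use
\eqref{key} with $\bar\rho=MD^{-1}v$ and the function $MF(\cdot/M)$, and divide by
$M$. We get $D^{-1}v+F(v+b/M)\in\cN$, and we let $M\to\infty$. For the second
assertion, replace $F$ by $MF$ in the first, divide by $M$, and let $M\to\infty$.

(c) For bounded $v$, \eqref{key} gives $[b+Mv]=0$ for all $M$, so $[v]=0$. In
general we approximate $v$ by $e^{-tL}v$.
\end{proof}

\subsection{An invariant \texorpdfstring{$\si$}{sigma}-algebra}
\begin{lem}\label{lem:sigma}
Let $z\in\cZ$ satisfy \eqref{reg}. There is a $\si$-algebra $\cF$ of measurable
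subsets of $\Omega$, containing the null sets, such that $\vp$ and $\rho$ are
$\cF$-measurable, $L^2(\cF)\subset\cN$, and
\begin{equation}\label{inv}
D^{-1}L^2(\cF)\subset L^2(\cF),\qquad
|A\cap\Omega_1|=|A\cap\Omega_2|\quad\text{for all }A\in\cF .
\end{equation}
Moreover, $\cN$ contains an eigenfunction $\psi$ of $D$ that is positive on
$\overline\Omega_1\sqcup\overline\Omega_2$.
\end{lem}
\begin{proof}
Call a finite tuple $\bm v$ of bounded measurable functions \emph{saturated} if
$\Theta(\bm v)\in\cN$ for every continuous $\Theta$. The same then holds for
bounded Borel functions $\Theta$, because $\cN$ is closed and continuous functions
are dense in $L^2$ of the law of $\bm v$. Hence any tuple of bounded Borel
functions of a saturated tuple is saturated. Uniform limits of saturated tuples are
saturated too.

\emph{Step 1. If $v\in\cN\cap L^\infty$ and $v\ge1$, then $v$ is saturated.}
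A continuous function on $[1,\infty)$ has an odd continuous extension, so this
follows from Lemma \ref{lem:N}(b).

\emph{Step 2. If $v\in\cN\cap L^\infty$ and $\int_{\Omega_j}v\psi_j\dx\neq0$ for
$j=1,2$, then $v$ is saturated.}
By Lemma \ref{lem:N}(a), the projection of $v$ onto the lowest eigenspace of $D$
lies in $\cN$. If the principal eigenvalues of $\Omega_1$ and $\Omega_2$ differed,
this projection would have a strict sign on one domain and vanish on the other.
This contradicts Lemma \ref{lem:N}(c). So the projection is a non-zero multiple of
$\psi_j$ on each $\Omega_j$, and by the same lemma the two multiples have the same
sign. Up to that sign, the projection is the eigenfunction $\psi$ of the statement.

Fix $t>0$. For all large $M$, the function $D(e^{-tD}v+M\psi)$ is bounded and at
least $1$, and it belongs to $\cN$ by Lemma \ref{lem:N}(a). Lemma \ref{lem:N}(b),
with $F$ equal to a constant $\lambda$ on $[1,\infty)$, yields
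\[
e^{-tD}v+M\psi+\lambda\in\cN .
\]
By continuation we may put $M=0$. Letting $t\to0$ gives $v+\lambda\in\cN$. For
large $\lambda$, Step 1 shows that $v+\lambda$, and hence $v$, is saturated.

\emph{Step 3. The pair $(\rho,y)$ is saturated.}
Let $\iota(x)=\operatorname{sgn}(x)\lfloor|x|\rfloor$, $\eps>0$,
$M>\|\rho\|_{L^\infty}$, and
\begin{equation}\label{code}
v=\rho+3M\iota(y/\eps).
\end{equation}
By Lemmas \ref{lem:ops} and \ref{lem:dense}, $\rho+F(y)\in\cN$ for all odd
continuous $F$. By bounded pointwise approximation, $v+\lambda y^{n_0}\in\cN$ for
all $\lambda\in\R$. By \eqref{reg}, Step 2 applies to this function for all but at
most two values of $\lambda$. Letting $\lambda\to0$, we see that $v$ is saturated.
Now $\iota(y/\eps)$ is the integer nearest to $v/(3M)$. Therefore
$(\rho,\eps\iota(y/\eps))$ is a Borel function of $v$ and is saturated. We let
$\eps\to0$.

\emph{Step 4. If $\bm v$ is saturated and $u$ is a bounded Borel function of
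$\bm v$, then $(\bm v,D^{-1}u)$ is saturated.}
Split the range of $(\bm v,u)$ into finitely many Borel sets of diameter at most
$\eps$, with preimages $A_1,\dots,A_n$. Choose $\bm v_\eps$ and $u_\eps$ constant on
each $A_i$ and uniformly within $2\eps$ of $\bm v$ and $u$. We can arrange that the
values $a_i$ of $u_\eps$ have distinct non-zero moduli. As $u_\eps$ is a Borel
function of $\bm v$, it lies in $\cN$. Take $M>1+\|D^{-1}u_\eps\|_{L^\infty}$ and
an odd continuous $F$ with $F(a_i)=3Mi$. By Lemma \ref{lem:N}(b) and Step 1,
\[
D^{-1}u_\eps+F(u_\eps)=D^{-1}u_\eps+3M\sum_{i=1}^ni\,1_{A_i}
\]
is saturated. Its value at a point determines the index $i$, and then the value of
$D^{-1}u_\eps$. So $(\bm v_\eps,D^{-1}u_\eps)$ is saturated. Since
$D^{-1}:L^2\to L^\infty$ is bounded, we can let $\eps\to0$.

\emph{Step 5.} Consider all tuples obtained from $(\rho,y)$ by finitely many
applications of Step 4. Any two of them are contained in a third. Let $\cF$ be
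generated by their entries and the null sets. The bounded Borel functions of these
tuples form a dense subspace of $L^2(\cF)$. This subspace lies in $\cN$ and is
mapped into itself by $D^{-1}$. Hence $L^2(\cF)$ lies in $\cN$ and is invariant
under $D^{-1}$. Lemma \ref{lem:N}(c) with $v=1_A$ completes the proof.
\end{proof}

\subsection{Rigidity}
\begin{lem}\label{lem:rigid}
Let $d\in\{2,3\}$, and let $\cF$ be a $\si$-algebra of measurable subsets of
$\Omega$ that contains the null sets and satisfies \eqref{inv}. Then
$\chi_1/\beta_1=\chi_2/\beta_2$, $\kappa_1=\kappa_2$, and there is an isometry $R$
with $R\Omega_1=\Omega_2$ and $v_1=v_2\circ R$ for all $v\in L^2(\cF)$.
\end{lem}
\begin{proof}
We dilate $\Omega_j$ by the factor $(\beta_j/\chi_j)^{1/2}$. Then $D=-\Delta$ on
both domains, with positive Robin constants. Until the last paragraph, we use the
second part of \eqref{inv} only in the form that a set of $\cF$ which is null in
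one domain is null in the other.

\emph{Step 1. An algebra of smooth functions.}
Let $\cA$ be the algebra of $\cF$-measurable functions which are smooth up to the
boundary and analytic in the interior. As $D^{-1}$ is self-adjoint, $L^2(\cF)$ is
invariant under $e^{-tD}$. Solutions of the heat equation are analytic in space, so
$e^{-tD}L^2(\cF)\subset\cA$ for $t>0$. Thus $\cA$ is dense in $L^2(\cF)$.

For $u\in\cA$, apply \eqref{P1} to $e^{-tD}u-u-\int_0^te^{-rD}\Delta u\,dr$. This
shows that $(e^{-tD}u-u)/t\to\Delta u$ in measure, so $\Delta u\in\cA$. The
identities
\begin{equation}\label{ids}
\begin{aligned}
2\nabla u\cdot\nabla v&=\Delta(uv)-u\Delta v-v\Delta u,\\
2\nabla^2u:\nabla^2v&=\Delta(\nabla u\cdot\nabla v)
-\nabla\Delta u\cdot\nabla v-\nabla u\cdot\nabla\Delta v,\\
2\nabla^2u(\nabla v,\nabla\tilde v)&=\nabla v\cdot\nabla(\nabla u\cdot\nabla\tilde v)
+\nabla\tilde v\cdot\nabla(\nabla u\cdot\nabla v)
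-\nabla u\cdot\nabla(\nabla v\cdot\nabla\tilde v)
\end{aligned}
\end{equation}
show that their left-hand sides lie in $\cA$ for $u,v,\tilde v\in\cA$.

\emph{Step 2. Matching points.}
Let $\bm v:\Omega\to\R^{\mathbb N}$ list a uniformly dense sequence in $\cA$. The
set $\bm v(\Omega_2)$ is $\si$-compact. Hence $\{\bm v\notin\bm v(\Omega_2)\}$
belongs to $\cF$, and it is null because it misses $\Omega_2$. So for almost every
$x_1\in\Omega_1$ there is $x_2\in\Omega_2$ with
\begin{equation}\label{match}
v(x_1)=v(x_2)\qquad\text{for all }v\in\cA,
\end{equation}
and likewise with the domains exchanged. Let $r$ be the maximum over $x\in\Omega$
of the dimension of $\{\nabla v(x):v\in\cA\}$. It is attained on an open set, and
Gram determinants of gradients belong to $\cA$. We can therefore choose $x_1,x_2$
satisfying \eqref{match} and $U=(u^1,\dots,u^r)\in\cA^r$ whose gradients are
independent at both points.

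By maximality of $r$, each $v\in\cA$ equals $\Theta_j(U)$ near $x_j$, with
$\Theta_j$ analytic. If $(g_{il})$ is the inverse of
$(\nabla u^i\cdot\nabla u^l)$, then
\[
(\pd_i\Theta_j)(U)=\sum_lg_{il}\nabla u^l\cdot\nabla v .
\]
By induction, each derivative of $\Theta_j$, evaluated at $U$, is an element of
$\cA$ divided by a power of the Gram determinant, and this expression is the same
for $j=1,2$. By \eqref{match}, $\Theta_1$ and $\Theta_2$ have the same Taylor
series and so coincide.

Let $\cB$ be the algebra of pairs of germs at $x_1,x_2$ of the form $\Theta(U)$,
with the same analytic $\Theta$ at both points. We have shown that $\cB$ contains
the germs of $\cA$. By the chain rule it is closed under $\Delta$, and hence under
the operations in \eqref{ids}.

\emph{Step 3. A local isometry.}
We claim that there is an isometry $R$ with $Rx_1=x_2$ such that every $v\in\cB$
satisfies $v_1=v_2\circ R$ near $x_1$. This is trivial if $r=0$. Otherwise, the
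Gram--Schmidt process gives orthonormal fields
\[
X_i=\sum_{l\le r}a_{il}\nabla u^l,\qquad a_{il}\in\cB,\quad i\le r .
\]
They map $\cB$ into itself. By \eqref{ids}, $\cB$ contains $\dv X_i$,
$|\nabla X_i|^2$ and $\omega_{ijl}:=(\nabla_{X_i}X_j)\cdot X_l$ for $i,j,l\le r$.

Suppose that $r=d-1$. Complete the frame by a unit field $X_d$, which annihilates
$\cB$, and define $\omega_{ijl}=-\omega_{ilj}$ by the same formula for all indices.
For $i,j<d$ we have
\[
\omega_{djd}=\dv X_j-\sum_{l<d}\omega_{ljl}\in\cB,\qquad
\omega_{ijd}=\sum_{l<d}a_{jl}\nabla^2u^l(X_i,X_d)=\omega_{dji}.
\]
The last coefficients are therefore antisymmetric in $i,j$. They vanish if $d=2$.
If $d=3$, they equal $0$ or $\pm\alpha$, where $\alpha=\omega_{123}$, and
\[
2\alpha^2=|\nabla X_1|^2-\omega_{112}^2-\omega_{212}^2-\omega_{313}^2\in\cB .
\]
Thus $\alpha$ is constant on the connected local fibres of $U$, and equals
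$\Theta_j(U)$ near $x_j$ with $\Theta_1^2=\Theta_2^2$. By analyticity,
$\Theta_1=\Theta_2$ or $\Theta_1=-\Theta_2$. After reversing $X_3$ near $x_2$ if
necessary, $\alpha\in\cB$.

Hence, for $r=d$ and for $r=d-1$, we have a full orthonormal frame which maps $\cB$
into itself and whose coefficients $\omega_{ijl}$ all lie in $\cB$. By induction on
$n$, all frame components of $\nabla^nv$ lie in $\cB$ when $v\in\cB$. They
therefore agree at $x_1$ and $x_2$. Let $R$ take $x_1$ and its frame to $x_2$ and
its frame. Then $v_1$ and $v_2\circ R$ have the same Taylor series, as required.

The remaining case is $d=3$, $r=1$. Here $X_1=\nabla\tau$ for some $\tau\in\cB$
with $\tau(x_j)=0$. As $|\nabla\tau|=1$, it is the signed distance to the surface
$\{\tau=0\}$. The functions $\Delta\tau$ and $|\nabla^2\tau|^2$ lie in $\cB$, so
the two oriented surfaces have the same constant principal curvatures. By
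\eqref{P3}, there is an isometry $R$ with $Rx_1=x_2$ and $\tau_1=\tau_2\circ R$
near $x_1$. Every element of $\cB$ is a function of $\tau$, which proves the claim.

\emph{Step 4. The isometry is global.}
Let $O$ be the component of $\Omega_1\cap R^{-1}\Omega_2$ that contains $x_1$. For
$v\in\cA$, the functions $v_1$ and $v_2\circ R$ agree on $O$ by analyticity. They
and their gradients then agree on $\overline O$. Apply this to $v(t)=e^{-tD}1$. At
an interior point of either domain, \eqref{P1} gives $v\to1$ and $\nabla v\to0$ as
$t\to0$. At a boundary point this is impossible, because the Robin condition gives
$|\nabla v|\ge c|v|$ with $c>0$. Hence, for $x\in\overline O$, we have
$x\in\Omega_1$ if and only if $Rx\in\Omega_2$. It follows that $\pd O$ meets
neither $\Omega_1$ nor $R^{-1}\Omega_2$. By connectedness,
$\Omega_1=O=R^{-1}\Omega_2$. By density, $v_1=v_2\circ R$ for all $v\in L^2(\cF)$.

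Before the dilations the domains had equal volumes, by \eqref{inv}. So the two
dilation factors are equal, and we may undo them. Finally, $e^{-tD}1$ is positive
on the boundary and satisfies both Robin conditions. Hence $\kappa_1=\kappa_2$.
\end{proof}

\section{Recovery of the parameters and of the response to therapy}\label{sec:par}
We now prove Theorem \ref{thm:main}. Theorem \ref{thm:dom} applies to $z_0$. After
moving the second data set by an isometry, both domains are copies of one domain
$\Omega_0$ with barycentre $0$, and $D$ is the same on both. Let $G\subset O(d)$ be
the compact group of symmetries of $\Omega_0$, and put
$\cX_R=\{z\in\cX:z_1=z_2\circ R\}$ for $R\in G$.

On $\cR$ the function $\rho$ is bounded, by Lemma \ref{lem:flow}(a). The integrals
in \eqref{reg} are analytic functions of $(\tau_1,\dots,\tau_n)$, and are non-zero
when these times are small. So \eqref{reg} holds on a dense subset of $\cR$. By
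Theorem \ref{thm:dom} and the compactness of $G$,
\begin{equation}\label{union}
\cM\subset\bigcup_{R\in G}\cX_R .
\end{equation}
So far the isometry may depend on the state. We first identify the nutrient
equation, and then use it to remove this dependence.

\subsection{The nutrient equation}
By Lemma \ref{lem:sigma}, $1\in\cN$. Let $\nu$ be an eigenvalue of $D$ whose
spectral projection satisfies $\Pi_\nu1\ne0$. There are at least two such
eigenvalues, because $1$ violates the Robin condition. Lemma \ref{lem:N} gives
$[e^{-tL}\Pi_\nu1]=0$, while $\int_{\Omega_0}\Pi_\nu1\dx>0$. Hence
$\nu/\chi_j+B_j'/\beta_j$ does not depend on $j$. It follows that $\chi$, $\beta$,
$B'$ and $L$ are the same for both data sets.

The functions $\si_{*,j}$ are $G$-invariant by uniqueness in \eqref{sistar}. Let
$a$ be smooth and $G$-invariant on $\overline\Omega_0$. By \eqref{union}, the
quantities $(\rho_j,a)$ and $(L^{1/2}\rho_j,L^{1/2}a)$ do not depend on $j$ when
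$z\in\cM$. Differentiate the first along $S^0_tz$ at $t=0$, and use \eqref{union}
to change variables in the source term. This gives
\begin{equation}\label{cons}
\int_{\Omega_0}a\,\hat h(\vp_1)\Big(\frac{\lambda_{c,1}-\lambda_{c,2}}\beta\rho_1
+\lambda_{c,1}\si_{*,1}-\lambda_{c,2}\si_{*,2}\Big)dx=0\qquad\text{on }\cM .
\end{equation}
By Lemma \ref{lem:ops}(a) we may add
$\hat h(\vp)=\lim_{\theta\to0}(\tilde h(y)-\tilde h(\theta y))$ to $\rho$. With
$a=1$ we obtain
\[
(\lambda_{c,1}-\lambda_{c,2})\int_{\Omega_0}\hat h(\vp_1)^2\dx=0
\qquad\text{on }\cM .
\]
The integral is positive at $\vp=Y^{-1}(\theta y_0)$ for some $\theta>0$, since
$\tilde h$ is analytic and not constant, and $y_{0,1}\not\equiv0$. Thus
$\lambda_{c,1}=\lambda_{c,2}$, and so $B_1=B_2$.

Next take $a=\si_{*,1}-\si_{*,2}$ in \eqref{cons}. The analytic function
$\int_{\Omega_0}a^2\hat h(\vp_1)\dx$ vanishes on $\cM$, and hence on $\cZ$. By Lemma
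\ref{lem:ops}(a), $\int_{\Omega_0}a^2F(y_1)\dx=0$ on $\cZ$ for all
$F\in\cV(\tilde h-\tilde h(0))$. We apply Lemma \ref{lem:read} with
$\bar\rho=M\psi$ and then Lemma \ref{lem:dense}, as in the derivation of
\eqref{key}. The result is
\[
\int_{\Omega_1}a^2(b+MD\psi)\dx=0\qquad\text{for all }M\in\R .
\]
Since $D\psi>0$, we get $a=0$. By \eqref{sistar}, $\si_B$ and $B\si_c$ agree as
well. The two nutrient equations are now identical and invariant under $G$.

\subsection{One isometry for all therapies}
For a function or a pair of functions $v$ on $\Omega_0$, let
$G_v=\{R\in G:v\circ R=v\}$. The \emph{size} of a closed subgroup of $G$ is the
pair (dimension, number of components), ordered lexicographically. Sizes are well
ordered, and a proper closed subgroup has smaller size. If $v'$ is sufficiently
close to $v$ in $L^2$, then by compactness $G_{v'}$ lies in any prescribed
neighbourhood of $G_v$. By \eqref{P4}, its size is then at most that of $G_v$.

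Let $\mathfrak s$ be the least size of $G_{z_2}$ for $z\in\cM$. By the last
observation it is attained at some $z\in\cR$, where $\rho$ is bounded. The function
\eqref{code} formed from $z_2$ has the same stabiliser as
$(\rho_2,\eps\iota(y_2/\eps))$. For small $\eps$ this stabiliser has size at most
$\mathfrak s$. By Lemma \ref{lem:dense}, the same is true of the stabiliser of
$\rho_2+F(y_2)$ for some $F\in\cV(\tilde h)$.

In view of Lemma \ref{lem:ops}(a), there is thus a non-empty relatively open set
$\cO\subset\cM$ on which $G_{\rho_2}$ has size at most $\mathfrak s$. As
$G_{z_2}\subset G_{\rho_2}$, minimality gives
\[
G_{\rho_2}=G_{z_2}\subset G_{\vp_2}\qquad\text{on }\cO .
\]
For $v\in H^1(\Omega_0)$, the map $R\mapsto v\circ R$ is $C^1$ from $G$ to $L^2$.
The kernel of its derivative at the identity is the Lie algebra of $G_v$. So it
induces an embedding of the compact manifold $G_v\backslash G$, and
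$\|v\circ R-v\|$ is comparable to $\operatorname{dist}(R,G_v)$. Therefore each
$z\in\cO$ satisfies
\begin{equation}\label{domin}
\|\vp_2\circ R-\vp_2\|\le C\|\rho_2\circ R-\rho_2\|\qquad\text{for all }R\in G
\end{equation}
with some $C=C(z)$. For fixed $C$ this is a closed condition. By Baire's theorem we
may shrink $\cO$ so that one constant serves for all $z\in\cO$.

Choose $\bar z\in\cO\cap\cR$ and $R_0\in G$ with $\bar z\in\cX_{R_0}$. Consider a
trajectory from $\bar z$ under a step control, for as long as it stays in $\cO$. By
\eqref{union} it lies in some $\cX_{R(t)}$ at time $t$. Then \eqref{domin} with
$R=R(t)R_0^{-1}$ gives
\[
\|\vp_1-\vp_2\circ R_0\|\le C\|\rho_1-\rho_2\circ R_0\| .
\]
The functions $\rho_1$ and $\rho_2\circ R_0$ are bounded, and solve the same
equation with phase fields $\vp_1$ and $\vp_2\circ R_0$. Testing the difference of
these equations with $\rho_1-\rho_2\circ R_0$ yields
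\[
\frac d{dt}\|\rho_1-\rho_2\circ R_0\|^2\le C\|\rho_1-\rho_2\circ R_0\|^2 .
\]
So the trajectory stays in $\cX_{R_0}$. Hence $\mathsf S\bar z\in\cX_{R_0}$ for
every finite composition $\mathsf S$ of maps $S^c_\tau$ with small durations. As
$\cX_{R_0}$ is a closed subspace, analyticity extends this to all durations.

Now write $\bar z=S^{c_n}_{\tau_n}z'$, where $z'$ is reached from $z_0$ in $n-1$
steps. Then $\mathsf SS^{c_n}_\tau z'\in\cX_{R_0}$ for $\tau>\tau_n$. By
analyticity this holds for all $\tau>0$, and by continuity for $\tau=0$. So $z'$
has the same property as $\bar z$. After $n$ such steps we reach $z_0$, and
conclude that $\cM\subset\cX_{R_0}$.

By Lemma \ref{lem:flow}(a), $\cM$ contains the trajectories from $z_0$ under all
locally bounded therapies. This proves the assertions about $\vp$ and $\si$ in (i).
Moving the second data set once more, we assume that $R_0$ is the identity.

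\subsection{Proliferation, apoptosis and stress}
The two components of each trajectory in $\cM$ coincide. By \eqref{abs}, the
expression
\[
-Nq_j+\si P_j-\lambda_{a,j}k(\vp)
\]
is therefore independent of $j$ on $\cM$. Compare its values at $(\vp,\rho)$ and at
$(\vp,\rho+F(y))$, $F\in\cV(\tilde h)$. The chemotaxis terms are the same for
$j=1,2$, so $F(y)(P_1-P_2)=0$. By Lemma \ref{lem:dense}, $y(P_1-P_2)=0$. Where
$y=0$ both $P_j$ vanish. Hence $P_1=P_2$, and (i) is proved.

Testing the same expression with $1$ now gives
$(\lambda_{a,1}-\lambda_{a,2})\int_{\Omega_0}k(\vp)\dx=0$ on $\cM$. If the integral
vanished on all of $\cM$, Lemmas \ref{lem:ops}(a) and \ref{lem:dense} would give
$\int_{\Omega_0}y_0^n\dx=0$ for all odd $n$. This contradicts \eqref{A5}, and (ii)
follows.

For (iii), fix $x\in\Omega_0$. The functions
\[
z\mapsto f_1(\vp_1(x)),\qquad
z\mapsto g(\bT_1[\vp_1](x))-g(\bT_2[\vp_2](x))
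\]
are analytic on $\cX$, and their product vanishes on $\cR$. After subdividing
steps, any two points of $\cR$ lie in one analytic family parametrised by the
connected set $((0,\infty)\times\R^2)^n$. Hence one of the two factors vanishes on
all of $\cR$, and so on $\cZ$. If it is the first, then
$f_1(Y^{-1}(\theta y_1(x)))=0$ for all $z\in\cZ$ and $\theta>0$. As
$f_1\not\equiv0$, this means that $y_1(x)=0$ on $\cZ$. By Lemma \ref{lem:read}, for
each $M$ we have $b+MD\psi=0$ almost everywhere on the set of such $x$. So this set
is null. Thus $|\bT_1|=|\bT_2|$ almost everywhere, and by continuity everywhere.
The proof of Theorem \ref{thm:main} is complete. \qed

\section{Consequences for optimal therapies}\label{sec:cons}
We return to the cost functional \eqref{opt}. Its time horizon may now be
arbitrary, and in particular much longer than the period of observation.

\begin{cor}
Suppose that the hypotheses of Theorem \ref{thm:main} hold, including those of
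{\rm(iii)} if $\alpha_\E>0$. Use the same weights in \eqref{opt} for both data
sets, with constant targets $\vp_\Omega,\vp_Q$ and a bounded continuous
$n=n(\vp)$. Then $\mathcal J_1(w)=\mathcal J_2(w)$ for all bounded therapies and
all time horizons. In particular, on any common admissible set the two problems
have the same local and global minimisers, and so the same optimal drug-free
periods.
\end{cor}
\begin{proof}
Change variables by $R$ in the spatial integrals and use Theorem \ref{thm:main}.
\end{proof}

A probing schedule oscillates infinitely often. For a prescribed accuracy on a
compact class of initial states, finitely many treatment cycles and finitely many
inexact measurements are enough.

\begin{cor}
Assume \eqref{A1}, and fix data satisfying \eqref{A2}--\eqref{A4}. Let $\mathcal K$
be a compact subset of $H^2_{\bm n}\times H^1$ whose elements satisfy \eqref{A5},
and let $\eps>0$. There are a $\Lambda$-valued schedule with finitely many
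switches, times $t_1,\dots,t_n\in[0,T]$ and $\eta>0$ with the following property.
If the volumes generated by two elements of $\mathcal K$ differ by less than $\eta$
at these times, then the two elements are within distance $\eps$ in
$H^2\times H^1$, up to a symmetry of the domain.
\end{cor}
\begin{proof}
The pairs in $\mathcal K^2$ whose distance modulo symmetries is at least $\eps$
form a compact set. Fix a $\Lambda$-valued probing schedule. By Theorem
\ref{thm:main} and continuity, $\max_t|V_1-V_2|\ge3\eta$ on this set for some
$\eta>0$. By Lemma \ref{lem:flow}(a), the maximum is at least $2\eta$ for a
$\Lambda$-valued step schedule sufficiently close in $L^1$. The resulting volume
curves form a compact, hence equicontinuous, family. On a sufficiently fine time
grid the maximum is therefore at least $\eta$.
\end{proof}

\end{document}
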